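# A FIFTH POWER LAW FOR THE FISHER CONDITION NUMBER UNDER OPTIMAL VARIANCE AND WIDTH VARIATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field theory offers two ways to control gradient explosion in a random network: *variance variation (VV)* and *width variation (WV)*. One reason to want such control is that explosion makes the Fisher information matrix ill-conditioned. We determine how much of this ill-conditioning the two methods can remove. Consider bias-free feedforward tanh networks of depth $L$, with Gaussian weights and inputs, whose widths are large and within a factor $R$ of each other. The least condition number over all variance and width schedules is

$$\Theta\big((1+L/\log(eR))^5\big),$$

with absolute constants. Thus VV alone achieves $L^5$ and no better, and the usual edge of chaos initialization is worse by a factor of order at least $L^2$. A bounded condition number is attainable exactly when the widths may span an exponential range. We also prove a converse to the principle that gradient explosion causes ill-conditioning. If widths do not increase and neurons are neither nearly linear nor saturated, the mean field gradient norms determine the condition number up to a factor independent of depth.

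## 1 Introduction

Deep mean field theory aims to tell us how to initialize a network (Poole et al., 2016; Schoenholz et al., 2017; Yang and Schoenholz, 2017). Anonymous (2018) enlarged this design problem by letting variances and widths depend on the layer, and showed that either freedom can suppress gradient explosion. That paper also proposed a reason why explosion matters: it forces the Fisher information matrix to have a large condition number.

This leaves the central question open. Once VV or WV has removed the explosion, is the Fisher matrix well conditioned? If not, what is the best that the two methods can do?

We answer both questions for feedforward tanh networks, up to absolute constants. The two methods turn out to have very different power. WV can keep the whole spectrum within a constant ratio at every depth. VV can suppress explosion only by making the layers almost linear, and this costs a factor $L^5$. One formula interpolates between the two cases. Our lower bound covers every schedule, including bottlenecks, alternating widths and saturated layers. No gradient independence assumption is used.

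## 2 Gradient Explosion and the Fisher Matrix

Let a network with weights $W$ and output $h_L$ define the model $y\sim\mathcal N(h_L,I)$. Its Fisher matrix $F$ is the metric used by the natural gradient (Amari, 1998). It is also the Hessian at $W$ of the KL divergence from this model. Near $W$, gradient descent on that divergence with the best constant step size has asymptotic rate $(\kappa(F)-1)/(\kappa(F)+1)$, where $\kappa(F)=\lambda_{\max}(F)/\lambda_{\min}(F)$.

Mean field gradient norms describe the diagonal of $F$, so their spread bounds $\kappa(F)$ from below. This is the argument of Anonymous (2018, Section 2). The diagonal gives no upper bound. For that we must control every perturbation of the weights, including those that depend on $W$ and cancel or reinforce across layers.

## 3 Background

Karakida et al. (2019) computed the mean, variance and largest eigenvalue of the Fisher spectrum of deep random networks. Amari et al. (2019) gave an entrywise approximation of $F$ and noted that it does not control $F^{-1}$. Pennington and Worah (2018) found the limiting spectrum for one hidden layer, and Hayase and Karakida (2021) studied deep networks at a single input. Sokół and Park (2020) bounded $\lambda_{\max}$ through the Jacobian. Zhao et al. (2024) bounded the ratio of the extreme nonzero eigenvalues for deep linear networks and two-layer leaky ReLU networks. We know of no earlier result giving the sharp depth dependence of the optimal condition number of a nonlinear network.

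Several ingredients below have precedents. The tension between nonlinearity and gradient explosion was emphasized by Philipp et al. (2018). Preactivation variances of order $L^{-1/2}$ appear in Pennington et al. (2018), and sums of reciprocal widths in Hanin (2018). The linearized covariance recursion is that of Schröder et al. (2023) and Bosch et al. (2023). The Kronecker form of the diagonal blocks is that of Martens and Grosse (2015). We prove the versions that we need.

## 4 Preliminaries

**Notations and Settings.** A *schedule* of depth $L$ consists of positive numbers $n_0,\dots,n_L$ and $\sigma_1,\dots,\sigma_L$. Its *width ratio* is $\max n_l/\min n_l$. Layer $l$ has width $N_l=\lfloor n_lN\rfloor$. With $\phi=\tanh$, the network is

$$x_0\sim\mathcal N(0,I_{N_0}),\qquad h_l=W_lx_{l-1},\qquad x_l=\phi(h_l),$$

and its output is $h_L$. The weights are independent, with $(W_l)_{ij}\sim\mathcal N(0,\sigma_l^2/N_{l-1})$.

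As usual in mean field theory, $N\to\infty$ with the schedule fixed. "W.h.p." means with probability tending to one over the weights. $\mathrm E$ averages over the input, and $|\cdot|$ is the Euclidean or Frobenius norm.

**Definition 4.1.** Write $\langle f\rangle_l$ for the mean of $f$ under $\mathcal N(0,q_l)$. The **length quantities** are $p_0=1$, $q_l=\sigma_l^2p_{l-1}$ and $p_l=\langle\phi^2\rangle_l$. Put $\mu_l=\langle\phi'\rangle_l$ and $\nu_l=\langle\phi'^2\rangle_l$. The **gradient quantities** are

$$b_L=1,\qquad b_l=\frac{n_{l+1}}{n_l}\sigma_{l+1}^2\nu_l\,b_{l+1},\qquad \chi_l=b_lp_{l-1}.$$

Here $\chi_l$ is the mean field squared gradient of one weight in layer $l$.

**Definition 4.2.** The **nonlinearity quantities** are

$$\rho_l=q_l\nu_l/p_l,\qquad \varepsilon_l=1-q_l\mu_l^2/p_l,\qquad \varepsilon_l'=1-\mu_l^2/\nu_l .$$

**Definition 4.3.** For a perturbation $\Delta=(\Delta_1,\dots,\Delta_L)$ of the weights, a dot denotes the derivative in direction $\Delta$. The **Fisher matrix** $F$ is the matrix of the quadratic form $F[\Delta]=\mathrm E|\dot h_L|^2$.

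## 5 Overview of Results and Techniques

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following hold for all $L\ge1$ and $R\ge1$.*

*(a) Every schedule of depth $L$ and width ratio at most $R$ satisfies, w.h.p.,*

$$\kappa(F)\ge c\Big(1+\frac{L}{\log(eR)}\Big)^5 .$$

*(b) An explicit schedule of depth $L$ and width ratio at most $R$ satisfies, w.h.p.,*

$$\kappa(F)\le C\Big(1+\frac{L}{\log(eR)}\Big)^5 .$$

Here is the intuition for the exponent. Each layer amplifies gradients by $\rho_l>1$, and WV can cancel a total factor $R$. A good schedule must therefore be nearly linear over stretches of $m\approx L/\log(eR)$ layers. In such a stretch, the forward covariance has eigenvalues from $1/m$ to $m$ times its mean, and so does the backward covariance. This gives $m^4$. Perturbations of the $m$ layers can also add coherently, which gives the fifth factor.

The proof first derives recurrences for $F[\Delta]$ that hold uniformly in $\Delta$ (Appendix B.1). They contain correction terms from the rescaling of individual neurons. The upper bound shows that these corrections do not accumulate with depth (Appendix B.2). The lower bound rests on two spectral inequalities valid for arbitrary widths (Appendices B.3 and B.4).

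## 6 Width Variation

**Theorem 6.1.** *Let $K\ge1$ and $0<q\le1$. Suppose $n_0\ge\dots\ge n_L$ and $q/K\le q_l\le Kq$ for all $l$. Then w.h.p., for all $\Delta$,*

$$c\,q^5\sum_l b_l|\Delta_l|^2\ \le\ F[\Delta]\ \le\ C\,q^{-5}\sum_l\Big(\max_{k\ge l}b_k\Big)|\Delta_l|^2 ,$$

*where $c,C>0$ depend only on $K$.*

Taking $q=1$, and using Theorem 7.1(a) below for the lower bound, gives the converse to the argument of Section 2.

**Corollary 6.2.** *If the widths do not increase and all $q_l\in[1/K,K]$, then w.h.p.*

$$\frac12\,\frac{\max_l\chi_l}{\min_l\chi_l}\le\kappa(F)\le C_K\,\frac{\max_l\chi_l}{\min_l\chi_l}.$$

At constant width we also have $b_k\le K^2b_l$ for $k\ge l$. In that case $F$ is comparable to $\operatorname{diag}(\chi_lI)$ uniformly in depth. So one learning rate per layer reproduces the Fisher metric up to a constant factor, even when gradients explode exponentially.

*Proof of Theorem 5.1(b).* By Lemma C.1, $\log\rho\le C_0q^2$ for $q\le1$. Choose $q^2=\min(1,\log(eR)/(C_0L))$, and let $p,\rho$ be the corresponding quantities. Then $\rho^L\le eR$. Set

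$$\sigma_1^2=q,\qquad \sigma_l^2=q/p\ \ (l\ge2),\qquad n_l=r^{-l},\qquad r=\min(\rho,R^{1/L}).$$

All $q_l$ equal $q$, the width ratio is at most $R$, and $b_l=(\rho/r)^{L-l}\in[1,e]$. Theorem 6.1 gives $\kappa(F)\le Cq^{-10}$. ∎

## 7 Variance Variation

We now turn to obstructions that no choice of variances avoids. For a fixed schedule, define

$$\lambda=\inf\{t:\lambda_{\min}(F)\le t\text{ w.h.p.}\},\qquad \Lambda=\sup\{t:\lambda_{\max}(F)\ge t\text{ w.h.p.}\}.$$

Put $\tau_l=n_{l-1}n_l\chi_l$. Call an interval of layers $[\ell,\ell']\subset[1,L-1]$ a *window* if $\sum_{l=\ell}^{\ell'}\log\rho_l\le1/3$.

**Theorem 7.1.** *The following hold for every schedule, with $C$ absolute.*

*(a) We have $\lambda\le\chi_l\le\Lambda$ for all $l$, and $\lambda\le C\chi_l\min(q_l^2,q_l^{-1})$ for $l<L$.*

*(b) For every window and every $k>0$,*

$$\sum_{l\in(\ell,\ell']:\ n_{l-1},\,n_l>k}\sqrt{\lambda/\tau_l}\ \le\ 2/k .$$

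*(c) For every window and every nonempty $J\subset(\ell,\ell']$,*

$$\Lambda\ \ge\ \frac14\Big(\sum_{j=\ell}^{\min J-1}\frac1{n_j}\Big)\Big(\sum_{j=\max J}^{\ell'}\frac1{n_j}\Big)\sum_{l\in J}\tau_l .$$

These inequalities imply Theorem 5.1(a). They also show that the critical initialization is not optimal.

**Corollary 7.2.** *At constant width with all $\sigma_l=1$, we have $\kappa(F)\ge cL^7$ w.h.p.*

By comparison, the optimal order $L^5$ at constant width is attained with $\sigma_1^2=\Theta(L^{-1/2})$ and $\sigma_l^2=1+\Theta(L^{-1/2})$ for $l\ge2$. This is slightly inside the chaotic phase.

## 8 Conclusion

For feedforward tanh networks, we have solved the problem of choosing layerwise variances and widths to minimize the Fisher condition number, up to absolute constants. Balancing gradient norms is enough when the widths taper and the neurons stay uniformly nonlinear and unsaturated. Keeping the condition number bounded requires exponential width variation, and a geometric taper suffices.

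**Open Problems.** Our theorems concern Gaussian inputs and weights, no biases, and input and output dimensions proportional to the width. Three questions remain: 1. the corresponding law for residual networks, 2. the law for orthogonal weights, and 3. how large $N$ must be in terms of $L$.

# Appendices

## A Conventions and Tools

**Asymptotic notations.** The symbols $O,\Omega,o$ refer to $N\to\infty$ and may depend on the schedule. The symbols $c,C,\lesssim,\asymp$ involve absolute constants, except in Appendix B.2 and Lemma C.1, where they may depend on $K$.

For linear maps, $\|\cdot\|$ is the operator norm. For functions of the input it is the $L^2$ norm, and $\|\cdot\|_m$ is the $L^m$ norm. A quantity is *negligible*, written $\approx0$, if for some $\delta>0$ its norm is w.h.p. at most $N^{-\delta}$, uniformly over unit perturbations and neuron indices. W.h.p. $\|W_l\|=O(1)$. The rows of $W_l$ have squared norms $\approx\sigma_l^2$, and its columns $\approx\sigma_l^2n_l/n_{l-1}$.

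**Linearized quantities.** Let $X_l=(x_0,\dots,x_l)$. Set $\xi_0=x_0$ and $\eta_0=1$. For $l\ge1$, set $\xi_l=x_l-\mu_lh_l$ and $\eta_l=p_l\varepsilon_l$. Define $A_0=I$, $B_L=I$, and

$$A_l=\mu_l^2W_lA_{l-1}W_l^T+\eta_lI,\qquad B_l=\mu_l^2W_{l+1}^TB_{l+1}W_{l+1}+b_l\varepsilon_l'I,$$

$$M_{l,k}=(\mu_{l-1}W_l)\cdots(\mu_kW_{k+1}),\qquad M'_{l,k}=(\mu_lW_l)\cdots(\mu_{k+1}W_{k+1}).$$

In $L^2(\mathcal N(0,q_l))$, let $\pi_l$ be the projection of the function $h\phi'(h)$ onto $\operatorname{span}(h,\phi)$. Let $\beta_l$ be the coefficient of $\phi$ in $\pi_l$, and put

$$g_l=\pi_l-\mu_lh,\quad \omega_l=\langle(h\phi'-\pi_l)^2\rangle_l,\quad \theta_l=\langle\pi_l\phi\rangle_l/p_l,\quad \gamma_l=\langle g_l\phi\rangle_l/p_l .$$

**Standard tools.** Here $\mathbb E$ is expectation over the indicated randomness.

**(T1)** (Pisier, 1986; Ledoux, 2001.) Let $w,\tilde w$ be independent standard Gaussian vectors. Then $\|f-\mathbb Ef\|_m\le C_m\|\nabla f\|_m$ for $m\ge2$. A 1-Lipschitz function deviates from its mean or median by $t$ with probability at most $2e^{-t^2/2}$. For $f$ with values in a normed space, $\mathbb E\|f(w)-\mathbb Ef\|\le\frac\pi2\mathbb E\|\nabla f(w)\cdot\tilde w\|$.

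**(T2)** (Tropp, 2015.) For matrices $T_j$ with dimensions at most $D\ge2$, and independent standard Gaussians or signs $w_j$,

$$\mathbb E\Big\|\sum w_jT_j\Big\|\le C\sqrt{\log D}\,\max\Big(\Big\|\sum T_j^*T_j\Big\|,\Big\|\sum T_jT_j^*\Big\|\Big)^{1/2}.$$

**(T3)** For independent positive semidefinite $D\times D$ matrices $Y_i$, with $v=\log D\cdot\mathbb E\max_i\|Y_i\|$,

$$\mathbb E\Big\|\sum(Y_i-\mathbb EY_i)\Big\|\le C\Big(v+\sqrt{v\,\big\|\textstyle\sum\mathbb EY_i\big\|}\Big).$$

This follows from symmetrization, (T2), and $\|\sum Y_i^2\|\le\max\|Y_i\|\,\|\sum Y_i\|$, as in Rudelson (1999).

**Regular vectors.** A vector-valued function of the input is *regular* if it is $O(1)$-Lipschitz and has mean zero. For example, $X_l$ is odd, and hence regular. For regular $U,V$ of any dimension, any matrix $M$ and fixed $m$, (T1) gives

$$\|MU\|_m=O(|M|),\qquad \|U^TMV-\mathrm E\,U^TMV\|_m=O(|M|).\tag{1}$$

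We also use $|\mathrm E[fU]|\le\|\mathrm E\,UU^T\|^{1/2}\|f\|$ for scalar $f$ and any $U$. A function on $\mathbb R$ is *tame* if its first three derivatives are bounded.

**Fields.** Let $H$ be the $L^2$ space of the input. A *field* is a linear map $T$ from a Euclidean space of dimension $O(N^2)$ to $H^D$, where $D=O(N)$. Its components are $T_j$, and its *row norm* is

$$\|T\|_{\rm row}=\Big\|\sum T_jT_j^*\Big\|^{1/2}=\sup\Big\{\Big\|\sum_jT_j\Delta^{(j)}\Big\|:\ \sum_j|\Delta^{(j)}|^2\le1\Big\}.$$

The ranges of the $T_j$ span $O(N^3)$ dimensions, so (T2) applies to them with a factor $O(\sqrt{\log N})$. We often suppress the argument of a field.

A field $y$ with $N_l$ components, determined by $W_1,\dots,W_l$, is *diffuse at layer $l$* if w.h.p., uniformly over unit arguments,

$$\|y\|_4=O(1),\qquad \|y\|_{\rm row}=O(1),\qquad N^{-1/2}\,y\cdot x_l\approx0 .$$

## B Main Theorems

### B.1 Recurrences

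Let $z_l$ be the coordinatewise projection in $H$ of $\dot x_l$ onto the span of the coordinates of $X_l$. Let $y_l=\dot x_l-z_l$, so that $z_0=y_0=0$. Then $\dot h_l=u_l+W_ly_{l-1}$, where

$$u_l=W_lz_{l-1}+\Delta_lx_{l-1}.$$

Put $d_{l,i}=\mathrm E[u_{l,i}h_{l,i}]/q_l$ and $u_l^\perp=u_l-d_l\odot h_l$, where $\odot$ is the coordinatewise product. Lemma C.3(a) gives $\|u_l\|^2\approx\|u_l^\perp\|^2+q_l|d_l|^2$.

**Theorem B.1.** *For every schedule,*

$$z_l\approx\mu_lu_l^\perp+d_l\odot\pi_l(h_l)=\mu_lu_l+d_l\odot g_l(h_l)\qquad(1\le l<L),\tag{2}$$

$$F[\Delta]\approx\|u_L\|^2+\sum_{l<L}b_l\Big(\varepsilon_l'\|u_l^\perp\|^2+\frac{\omega_l}{\nu_l}|d_l|^2\Big).\tag{3}$$

*Proof.* Drop the index $l$, and write $X=X_{l-1}$ and $r=W_ly_{l-1}$. By Lemma C.6, Lemma C.5 applies to $r$. By Lemma C.4, $u_i^\perp=a_i\cdot X$ with $\sum|a_i|^2=O(1)$. Also $\sum_i(\mathrm E\,u_i^\perp h_i)^2\approx0$.

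Let $T$ be $\dot x$ minus the right side of (2). Then

$$\begin{aligned}T_i&=(\phi'(h_i)-\mu)u_i^\perp+d_i\,(h\phi'-\pi)(h_i)+\phi'(h_i)r_i\\&=(\phi'(h_i)-\mu)u_i-d_i\,g(h_i)+\phi'(h_i)r_i .\end{aligned}$$

The Gram matrix of $(X,\xi)$ is bounded below by Lemma C.4. So (2) follows once $\mathrm E[TX^T]$ and $\mathrm E[T\xi^T]$ are shown to be negligible in Frobenius norm.

Use the first expression for $T_i$. In $\mathrm E[TX^T]$, its three terms are negligible by Lemmas C.3(c), C.3(b) and C.5(c), respectively. For the second term we use $\langle(h\phi'-\pi)'\rangle=\langle h(h\phi'-\pi)\rangle/q=0$. On the diagonal of $\mathrm E[T\xi^T]$, the three terms are negligible by Lemmas C.3(b), C.3(a) and C.5(b).

For the off-diagonal entries, we first show $N^{-1/2}\|T\|_{\rm row}\approx0$, using the second expression.

- In the first term, replace $\mu$ by $\mathrm E\phi'(h_i)=1-\mathrm E\phi(h_i)^2\approx\mu$. This changes the row norm by $\sqrt N$ times a negligible amount. The sum defining the row norm is then an odd bilinear form in two regular vectors, so it is $O(1)$ by (1).
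- The second term has row norm $O(1)$, because $g(h_l)$ is regular.
- The third has row norm at most $\sqrt N\max_i\|r_i\|$, and $\max_i\|r_i\|\approx0$ by Lemma C.5.

Now $T_i$ depends on $W_l$ only through row $i$. For a uniformly random set $S$ of rows,

$$\sum_{i\ne k}(\mathrm E\,T_i\xi_k)^2=4\,\mathbb E_S\sum_{i\in S,\,k\notin S}(\mathrm E\,T_i\xi_k)^2 .$$

For each $S$, condition on the rows in $S$. Apply Lemma C.4(a) on the event that $(T_i)_{i\in S}$ satisfies its norm hypotheses. This event contains the event that $T$ satisfies them, which holds w.h.p. Averaging over $S$ and applying Markov's inequality proves (2).

Next expand $\dot x_i=\phi'(h_i)(u_i^\perp+d_ih_i+r_i)$. The cross terms are negligible by Lemmas C.3(b), C.5(b) and C.5(c). Lemmas C.3 and C.5(a) evaluate the squares:

$$\|\dot x\|^2\approx\nu\|u^\perp\|^2+\langle h^2\phi'^2\rangle|d|^2+\nu\sigma_l^2\tfrac{n_l}{n_{l-1}}\|y_{l-1}\|^2 .$$

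Likewise, (2) gives $\|z\|^2\approx\mu^2\|u^\perp\|^2+\langle\pi^2\rangle|d|^2$. Subtracting,

$$\|y_l\|^2\approx\nu_l\varepsilon_l'\|u_l^\perp\|^2+\omega_l|d_l|^2+\nu_l\sigma_l^2\tfrac{n_l}{n_{l-1}}\|y_{l-1}\|^2 .$$

Finally, $F[\Delta]=\|u_L\|^2+\|W_Ly_{L-1}\|^2$ by orthogonality. Apply Lemma C.5(a) with $\psi=1$ and unwind the recurrence to obtain (3). ∎

We will compare $u_l$ with the uncorrected field

$$u_l^0=\sum_{k\le l}M_{l,k}\Delta_kx_{k-1}=\mu_{l-1}W_lu^0_{l-1}+\Delta_lx_{l-1},\qquad u_0^0=0.$$

Define $d_l^0$ from $u_l^0$ as $d_l$ was defined from $u_l$.

### B.2 Proof of Theorem 6.1

Take $|\Delta|=1$. We omit negligible errors, which are absorbed at the end because the schedule is fixed. We use the estimates of Lemma C.1 throughout.

**Lower bound.** Multiply the identity $u_l^\perp+d_l\odot h_l=W_lz_{l-1}+\Delta_lx_{l-1}$ by $\xi_{l-1}^T/\eta_{l-1}$ and take expectations. By (2) and Lemma C.4, in Frobenius norm,

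$$\Delta_l\approx\eta_{l-1}^{-1}\mathrm E[u_l^\perp\xi_{l-1}^T]+\operatorname{diag}(d_l)W_l-\beta_{l-1}W_l\operatorname{diag}(d_{l-1}).$$

The last term is absent when $l=1$. We have $\eta_{l-1}\gtrsim q^3$, $\sigma_l\lesssim1$, and $b_l\sigma_l^2n_l/n_{l-1}=b_{l-1}/\nu_{l-1}$. Therefore

$$b_l|\Delta_l|^2\lesssim q^{-3}b_l\|u_l^\perp\|^2+b_l|d_l|^2+b_{l-1}|d_{l-1}|^2 .$$

Since $\varepsilon_l'\asymp q^2$ and $\omega_l\asymp q^5$, (3) bounds the sum over $l$ by $Cq^{-5}F[\Delta]$.

**Upper bound, step 1: the uncorrected field.** The widths do not increase, so Lemma C.2 gives

$$\|M_{l,k}\|^2\lesssim(l-k+1)(1-cq^2)^{l-k},\qquad \|M'_{l,k}\|^2\lesssim\frac{p_l}{p_k}(l-k+1)(1-cq^2)^{l-k}.$$

From $A_l=\sum_{k\le l}\eta_kM'_{l,k}M'^{\,T}_{l,k}$ we get $\|A_l\|\lesssim q^{-1}$. Hence $\|\Delta_kx_{k-1}\|^2\lesssim q^{-1}|\Delta_k|^2$.

The bound on $\|M_{l,k}\|$ sums over $l-k$ to at most $Cq^{-3}$, and its square sums to at most $Cq^{-4}$. The Young and Cauchy–Schwarz inequalities give, for every $l$,

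$$\sum_{k\le l}\|u_k^0\|^2\lesssim q^{-7}\sum_{k\le l}|\Delta_k|^2,\qquad \|u_l^0\|^2\lesssim q^{-5}|\Delta|^2 .\tag{4}$$

**Step 2: the corrections.** For vectors $\zeta_l\in\mathbb R^{N_l}$ with coordinate averages $\bar\zeta_l$, set $a_0=0$, $\tilde y_0=0$, and

$$a_l=\theta_la_{l-1}+\gamma_l\bar\zeta_l,$$

$$\tilde y_l=\mu_lW_l\tilde y_{l-1}+a_{l-1}(\pi_l-\theta_l\phi)(h_l)+\big(\zeta_l\odot g_l(h_l)-\gamma_l\bar\zeta_lx_l\big).$$

We show by induction that the field $\zeta\mapsto\tilde y_l$ is diffuse. For unit $\zeta$ we have $a_l=O(N^{-1/2})$, so $\tilde y_l=MX_l$ with $|M|=O(1)$. By (1), both $\|\tilde y_l\|_4$ and the variance of $\tilde y_l\cdot x_l$ are $O(1)$. Multiplication by $W_l$ increases the row norm by a factor at most $\|W_l\|$, and the new terms have row norm $O(1)$ by (1).

It remains to check $N^{-1/2}\mathrm E[\tilde y_l\cdot x_l]\approx0$. For the first term of $\tilde y_l$, this is Lemma C.5(b). For the other two it is Lemma C.3(a), by the definitions of $\theta_l$ and $\gamma_l$.

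These estimates are uniform in $\zeta$, so we may now take $\zeta_l=d_l^0$. We claim that

$$z_l\approx\mu_lu_l^0+a_lx_l+\tilde y_l .$$

Indeed, the claim for $l-1$ gives

$$u_l\approx u_l^0+a_{l-1}h_l+W_l\tilde y_{l-1}.\tag{5}$$

Lemma C.5(b) then gives $d_l\approx d_l^0+a_{l-1}\mathbf 1$, and (2) gives the claim for $l$.

**Step 3: stability.** Put $\tilde a_l=\sqrt{N_l}\,|a_l|$. By Lemma C.5(b), the first term of $\tilde y_l$ is asymptotically orthogonal to the other two. Lemma C.5(a) gives its norm. Since the widths do not increase and $\mu_l^2\sigma_l^2=(1-\varepsilon_l)p_l/p_{l-1}$,

$$\tilde a_l\le(1-cq)\,\tilde a_{l-1}+Cq\,|d_l^0|,$$

$$\frac{\|\tilde y_l\|^2}{p_l}\le(1-cq^2)\frac{\|\tilde y_{l-1}\|^2}{p_{l-1}}+Cq^2\big(\tilde a_{l-1}^2+|d_l^0|^2\big).$$

Each recurrence convolves its input with a kernel of total mass at most $C$. Also $q|d_l^0|^2\lesssim\|u_l^0\|^2$. By (5), both bounds in (4) therefore hold with $u$ in place of $u^0$.

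Equation (3) gives $F[\Delta]\lesssim\|u_L\|^2+q^2\sum_l\bar b_l\|u_l\|^2$, where $\bar b_l=\max_{k\ge l}b_k$. The sequence $\bar b_l$ is nonincreasing and at least $1$. Summation by parts in (4) now gives $F[\Delta]\lesssim q^{-5}\sum\bar b_l|\Delta_l|^2$. ∎

### B.3 Proof of Theorem 7.1

Define the quadratic form

$$F^0[\Delta]=\|u_L^0\|^2+\sum_{l<L}b_l\varepsilon_l'\|u_l^0\|^2 ,$$

whose norm is $O(1)$. The conditions $d_l^0=0$ define a subspace of codimension $O(N)$. On it, Theorem B.1 gives $u_l\approx u_l^0$ and $F\approx F^0$. The min-max principle therefore yields:

**(⋆)** All but $O(N)$ eigenvalues of any compression of $F^0$ lie in $[\lambda_{\min}(F)-o(1),\ \lambda_{\max}(F)+o(1)]$.

If $\Delta$ is supported on layers at most $l$, then $F^0[\Delta]\ge\mathrm E[u_l^{0\,T}B_lu_l^0]$. If it is supported on layer $l$ alone, equality holds, and $F^0[\Delta]\approx\operatorname{Tr}(\Delta_l^TB_l\Delta_lA_{l-1})$.

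The normalized traces used below concentrate around their conditional means, by (T1) applied to one weight matrix at a time. In particular, $\operatorname{Tr}A_l/N_l\to p_l$ and $\operatorname{Tr}B_l/N_l\to b_l$ in probability.

**Claim (a).** The average eigenvalue of $F^0$ on layer $l$ tends to $\chi_l$. This subspace has dimension $\Omega(N^2)$, so (⋆) gives $\lambda\le\chi_l\le\Lambda$.

For the second bound, let $\mathbf e_1$ be the first coordinate vector and let $t\in\{0,1\}$. Take $\Delta_l=\mathbf e_1\mathbf e_1^TW_l$ and $\Delta_{l+1}=-tW_{l+1}\mathbf e_1\mathbf e_1^T$, with all other blocks zero. Then $|\Delta|^2\ge\sigma_l^2-o(1)$, and

$$F[\Delta]=\mathrm E\Big[\,|\partial h_L/\partial x_{l,1}|^2\,(h\phi'-t\phi)^2(h_{l,1})\Big].$$

Fix the input. Let $v$ be a bounded vector, independent of $W_k$, with $v\cdot x_{k-1}/|x_{k-1}|\to0$. The image under $W_k$ of its component orthogonal to $x_{k-1}$ is Gaussian and independent of $h_k$. So $\phi'(h_k)\odot W_kv$ has squared norm $\nu_k\sigma_k^2(n_k/n_{k-1})|v|^2+o(1)$, and its component along $x_k$ tends to zero.

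Starting from $v=\mathbf e_1$, and omitting $\phi'$ at the output, we get $|\partial h_L/\partial x_{l,1}|^2\to b_l/\nu_l$ in probability. This derivative is w.h.p. bounded uniformly in the input. Hence

$$\lambda\le\chi_l\,\frac{\langle(h\phi'-t\phi)^2\rangle_l}{q_l\nu_l}.$$

Take $t=1$ if $q_l\le1$ and $t=0$ otherwise, and apply Lemma C.1.

**Claim (b).** In a window, Lemma C.1 gives $\sum\varepsilon_l\le\sum\varepsilon_l'\le1/2$. Set $t_{\ell-1}=1$, and for $l\in[\ell,\ell']$ set

$$\alpha_l=t_{l-1}+\varepsilon_l,\qquad t_l=(1-k/n_l)_+\,\alpha_l .$$

We show by induction that the fraction of $\operatorname{Tr}A_l$ outside the top $\lfloor kN\rfloor$ eigenvalues is at most $t_l+o(1)$. This is trivial if $n_l\le k$.

Otherwise, let $U$ be the span of the top $\lfloor kN\rfloor$ eigenvectors of $A_{l-1}$, or the whole space if there are fewer. Using only $W_l|_U$, choose a subspace $E_l\perp W_lU$ of codimension $\lfloor kN\rfloor$. It is independent of $W_l|_{U^\perp}$. So the average eigenvalue of $A_l$ compressed to $E_l$ is at most

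$$\eta_l+\mu_l^2q_lt_{l-1}+o(1)\le p_l\alpha_l+o(1).$$

The bottom eigenspace minimizes the trace among subspaces of its dimension, which completes the induction. Telescoping gives

$$\sum_{l:\,n_l>k}\frac{k\alpha_l}{n_l}\le\sum_l(t_{l-1}-t_l+\varepsilon_l)\le2 .$$

Run the same argument backward for $B_l$, with $W_{l+1}^T$ and $\varepsilon_l'$. It gives subspaces $E_l'$ on which $B_l$ has average at most $b_l\alpha_l'+o(1)$, and $\sum_{n_l>k}k\alpha_l'/n_l\le2$.

If $n_{l-1},n_l>k$, the subspace $E_l'\otimes E_{l-1}$ has dimension $\Omega(N^2)$. By (⋆),

$$\lambda\le\chi_l\,\alpha_{l-1}\alpha_l'=\tau_l\,\frac{\alpha_{l-1}}{n_{l-1}}\,\frac{\alpha_l'}{n_l}.\tag{6}$$

The Cauchy–Schwarz inequality gives (b).

**Claim (c).** Let $\Delta$ be supported on $J$. Project $u^0_{\ell'}$ in $H$ onto the span of the coordinates of $x_\ell$. By Lemma C.4, this replaces $x_{l-1}$ by $M'_{l-1,\ell}x_\ell$, up to a negligible error. Thus

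$$F^0[\Delta]\ge\Big|\sum_{l\in J}U_l\Delta_lV_l\Big|^2-o(1)|\Delta|^2,\qquad U_l=B_{\ell'}^{1/2}M_{\ell',l},\quad V_l=M'_{l-1,\ell}A_\ell^{1/2}.$$

The form $|\sum U_l\Delta_lV_l|^2$ has the same nonzero eigenvalues as $\mathcal K=\sum_{l\in J}Y_l\otimes Z_l$, where $Y_l=U_lU_l^T$ and $Z_l=V_l^TV_l$. By (⋆),

$$\operatorname{Tr}\mathcal K^2\le(\lambda_{\max}(F)+o(1))\operatorname{Tr}\mathcal K+O(N).\tag{7}$$

For $l<\ell'$, condition on the weights after layer $l+1$. Then $Y_l$ is a Wishart matrix with $N_l$ degrees of freedom and mean $\mu_l^2\sigma_{l+1}^2Y_{l+1}$. A Wishart matrix with $D$ degrees of freedom and mean $\Sigma$ satisfies

$$\mathbb E\operatorname{Tr}Y^2=(1+1/D)\operatorname{Tr}\Sigma^2+(\operatorname{Tr}\Sigma)^2/D .$$

Also $\operatorname{Tr}Y_{\ell'}^2\ge(\operatorname{Tr}Y_{\ell'})^2/N_{\ell'}$. Iterating gives

$$\frac{\operatorname{Tr}Y_l}{N}\to n_lb_l\prod_{j=l}^{\ell'-1}(1-\varepsilon_j'),\qquad \frac{N\operatorname{Tr}Y_lY_{l'}}{\operatorname{Tr}Y_l\operatorname{Tr}Y_{l'}}\ge\sum_{j=\max(l,l')}^{\ell'}\frac1{n_j}-o(1).$$

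The same computation, run forward from $Z_{\ell+1}=A_\ell$, gives

$$\frac{\operatorname{Tr}Z_l}{N}\to n_{l-1}p_{l-1}\prod_{j=\ell+1}^{l-1}(1-\varepsilon_j),\qquad \frac{N\operatorname{Tr}Z_lZ_{l'}}{\operatorname{Tr}Z_l\operatorname{Tr}Z_{l'}}\ge\sum_{j=\ell}^{\min(l,l')-1}\frac1{n_j}-o(1).$$

Both products are at least $1/2$, so $\operatorname{Tr}\mathcal K/N^2\ge\frac14\sum_J\tau_l-o(1)$. Moreover, $N^2\operatorname{Tr}\mathcal K^2/(\operatorname{Tr}\mathcal K)^2$ is at least the product of the two reciprocal width sums in (c), up to $o(1)$. Substituting into (7) proves (c). ∎

### B.4 Proofs of Theorem 5.1(a) and Corollary 7.2

*Proof of Theorem 5.1(a).* We have $0<\Lambda<\infty$. If $\lambda=0$, then $\kappa(F)\to\infty$ in probability and we are done. Otherwise put $\kappa=\Lambda/\lambda\ge1$, so that $\kappa(F)\ge\kappa/2$ w.h.p. It suffices to prove

$$L-1\lesssim\kappa^{1/5}\log(eR).$$

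**Step 1: every window has at most $C\kappa^{1/5}$ layers.** Theorem 7.1 is invariant under a common rescaling of the $n_l$, so assume $\sum_{j=\ell}^{\ell'}1/n_j=1$. Place each $l\in(\ell,\ell']$ at the point

$$s_l=\sum_{j=\ell}^{l-1}1/n_j\in(0,1).$$

The gaps on its two sides are $1/n_{l-1}$ and $1/n_l$. The inequalities we use are symmetric under reflection, so it suffices to count the points $s_l\le1/2$.

For dyadic $s\le1/4$, let $J=\{l:s<s_l\le2s\}$ and $m=|J|$. Suppose $m\ge8$, and take $k=m/(8s)$. The gaps between consecutive points of $J$ total at most $s$, so at most $m/8$ of them have length at least $1/k$. Hence at least $m-2-m/4\ge m/2$ members of $J$ have $n_{l-1},n_l>k$.

Apply Hölder's inequality to these members, and then Theorem 7.1(b,c):

$$(m/2)^3\le\Big(\sum\tau_l^{-1/2}\Big)^2\sum\tau_l\le\frac4{\lambda k^2}\cdot\frac{8\Lambda}{s}.$$

Thus $m\lesssim(\kappa s)^{1/5}$. This sums over dyadic $s$ to at most $C\kappa^{1/5}$.

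It remains to count the nonempty classes with $m<8$. If $s_{\ell+1}\le1/2$, Theorem 7.1(a,c) with $J=\{\ell+1\}$ gives $\Lambda\ge n_{\ell+1}\lambda/8$. So $s_l\ge1/(8\kappa)$ for $l\ge\ell+2$. There are therefore at most $C\log(e\kappa)\lesssim\kappa^{1/5}$ nonempty classes.

**Step 2: division into blocks.** Now rescale so that $1\le n_l\le R$, and put $G_l=n_lb_lq_l$. The definitions give

$$G_l=\rho_lG_{l+1},\qquad \chi_l=\frac{G_l}{n_l\sigma_l^2},\qquad \tau_l=\frac{n_{l-1}G_l}{\sigma_l^2}.$$

For $l<L$, Theorem 7.1(a) gives $\kappa^{-1/2}\lesssim q_l\lesssim\kappa$. Hence

$$\kappa^{-1/2}\lesssim p_l\le1,\qquad \kappa^{-1/2}\lesssim\sigma_l^2\lesssim\kappa^{3/2}.\tag{8}$$

Divide $[1,L-1]$ from left to right into blocks, closing a block as soon as its sum of $\log\rho_l$ exceeds $1/3$. Let the block lengths be $m_1,\dots,m_D$. Removing the last layer of a block leaves a window or nothing, so $m_i\lesssim\kappa^{1/5}$.

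Let $\Gamma_i$ be the value of $G$ at the first layer of block $i$. Then $G_l\asymp\Gamma_i$ throughout that block, and $\Gamma_i/\Gamma_j\ge e^{(j-i)/3}$ for $i<j$. By (8) and Theorem 7.1(a), $\Gamma_1/\Gamma_D\lesssim\kappa^3R$. Therefore $D\lesssim\log(e\kappa R)$.

Call a block *long* if $m_i\ge20\log(e\kappa)$. The other blocks have total length at most

$$C\log(e\kappa)\log(e\kappa R)\lesssim\kappa^{1/5}\log(eR).$$

**Step 3: the long blocks.** Let $J$ be the middle third of the window of a long block $i$. In a window $q_l\lesssim1$, because $\rho\to\infty$ with $q$. So $q_l\asymp p_l$ there. We have

$$\prod_{l\in J}\sigma_l^2=\frac{p_{\max J}}{p_{\min J-1}}\prod_{l\in J}\frac{q_l}{p_l}.$$

By (8) and $|J|\gtrsim\log(e\kappa)$, the geometric mean of $\sigma_l^2$ over $J$ is $\asymp1$. So the geometric mean of $\tau_l$ over $J$ lies between $c\Gamma_i$ and $CR\Gamma_i$.

Apply the AM–GM inequality in Theorem 7.1(b) with $k=1/2$, and in Theorem 7.1(c). This gives

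$$\lambda\lesssim R\,\Gamma_i/m_i^2,\qquad \Lambda\gtrsim R^{-2}\,\Gamma_i\,m_i^3 .$$

For long blocks $i<j$, use the bound on $\Lambda$ from block $i$ and the bound on $\lambda$ from block $j$:

$$m_i^3m_j^2\lesssim\kappa R^3e^{-(j-i)/3}.$$

Among the $t\ge2$ longest long blocks, two have indices at least $t-1$ apart. Together with Step 1, this bounds the length of the $t$-th longest by

$$C\kappa^{1/5}\min\big(1,\ R^{3/5}e^{-t/15}\big).$$

The sum over $t$ is at most $C\kappa^{1/5}\log(eR)$. ∎

*Proof of Corollary 7.2.* Take $n_l=1$. We may assume $L$ is large. Here $q_1=1$, the $q_l$ decrease to zero, and $q_{l+1}=q_l-2q_l^2$ up to an error of at most $Cq_l^3$. So $q_l\asymp1/l$. Thus $[\lceil L/2\rceil,L-1]$ is a window, and on it $\chi_l=G_l\asymp G_L$.

Theorem 7.1(c), with $J$ the middle third, gives $\Lambda\gtrsim L^3G_L$. Letting $k\uparrow1$ in (6), for $l\in J$, gives $\lambda\le\chi_l\varepsilon_{l-1}\varepsilon_l'\lesssim L^{-4}G_L$. ∎

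## C Lemmas

**Lemma C.1.** *Regard the scalar quantities as functions of $q>0$. Always $0<\varepsilon\le\varepsilon'\le\frac32\log\rho$ and $0<\theta<1$. For $q\le K$,*

$$p\asymp q,\quad \nu\asymp1,\quad \varepsilon\asymp\varepsilon'\asymp\log\rho\asymp q^2,\quad \omega\asymp q^5,\quad 1-\theta\asymp q,$$

$$|\beta|\lesssim1,\quad |\gamma|\lesssim q,\quad \langle g^2\rangle+\langle(\pi-\theta\phi)^2\rangle+\langle(h\phi'-\phi)^2\rangle\lesssim q^3 .$$

*For $q\ge1$, we have $\nu\asymp\langle h^2\phi'^2\rangle\asymp q^{-1/2}$ and $\rho\asymp q^{1/2}$.*

*Proof.* Let $c_k$, for odd $k$, be the orthonormal Hermite coefficients of $\phi(\sqrt q\,\cdot)$. Then $p=\sum c_k^2$, $q\nu=\sum kc_k^2$ and $q\mu^2=c_1^2$. So $\rho\ge1+2\varepsilon$, and $\varepsilon'=(\rho-1+\varepsilon)/\rho$ lies between $\varepsilon$ and $\frac32(1-1/\rho)$. The bounds on $\theta=\langle h\phi'\phi\rangle/p$ follow from $0<h\phi'/\phi<1$ for $h\neq0$.

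For small $q$, use the expansions

$$\phi=h-\tfrac13h^3+O(|h|^5),\qquad h\phi'=3\phi-2h+\tfrac4{15}h^5+O(|h|^7).$$

With $h=\sqrt q\,z$, the space $\operatorname{span}(h,\phi)$ tends to $\operatorname{span}(z,z^3)$ as $q\to0$. This gives $\omega\asymp q^5$ and $\beta\to3$. The other estimates follow by substitution, using

$$\langle g^2\rangle\le\langle h^2(\phi'-\mu)^2\rangle,\qquad \gamma^2\le\langle g^2\rangle/p,\qquad \langle(\pi-\theta\phi)^2\rangle\le\langle(h\phi'-\phi)^2\rangle .$$

Continuity and the linear independence of $h,\phi,h\phi'$ extend the estimates to $q\le K$. The claims for $q\ge1$ hold because $\phi'^2$ and $h^2\phi'^2$ are integrable on $\mathbb R$. ∎

For square factors, the linear growth in the next lemma is well known; see Pennington et al. (2017).

**Lemma C.2.** *W.h.p., $\|W_l\cdots W_{k+1}\|^2\le8\,\sigma_l^2\cdots\sigma_{k+1}^2\sum_{j=k}^ln_l/n_j$.*

*Proof.* Take all $\sigma_j=1$, and call the product $M$. For a unit vector $v$, $|Mv|^2$ is a product of independent chi-squared variables with $N_j$ degrees of freedom, each divided by $N_{j-1}$. The $t$-th moment of such a chi-squared variable is at most $(N_j+t)^t$.

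For $v$ uniform on the sphere,

$$\mathbb E_v|Mv|^{2t}\ge\|M\|^{2t}\,\mathbb Ev_1^{2t}\ge\|M\|^{2t}\Big(\frac{t}{e(N_k+t)}\Big)^t .$$

Hence $(\mathbb E\|M\|^{2t})^{1/t}\le(eN_l/t)\prod_{j=k}^l(1+t/N_j)$. Choose $t=\lfloor1/\sum_jN_j^{-1}\rfloor\to\infty$, and apply Markov's inequality with $e^2<8$. ∎

**Setting for Lemmas C.3–C.5.** Condition on the layers before $l$, on the event that their estimates hold. Write $x=x_{l-1}$, $X=X_{l-1}$ and $\hat x=x/|x|$. Let $w$ be a row of $W_l$, and put $h=w\cdot x$.

For a fixed input, $h\sim\mathcal N(0,s^2)$ with $s=\sigma_l|x|/\sqrt{N_{l-1}}$. The function $s$ is $O(N^{-1/2})$-Lipschitz, and $\mathrm Es^2\approx q_l$ by Lemma C.3(a) for the previous layer (exactly, if $l=1$). So $\|s-\sqrt{q_l}\|_m\approx0$ for each $m$, and $s<\sqrt{q_l}/2$ has exponentially small probability.

A dagger denotes evaluation at an independent input. Put $\vartheta=\hat x\cdot\hat x^\dagger$. By (1), for unit $a$ and fixed $m$,

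$$\|a\cdot\hat x\|_m+\|\vartheta\|_m=O(N^{-1/2}),\qquad \|X\cdot X^\dagger\|_m=O(N^{1/2}).\tag{9}$$

For odd tame $f$, write $f(h)=c_f(s)h+f_3$, where $c_f(s)$ is the mean of $f'$ under $\mathcal N(0,s^2)$. The remainder $f_3$ has Hermite degrees at least three in $h/s$, so $|\mathbb E_wf_3f_3^\dagger|=O(ss^\dagger|\vartheta|^3)$. The covariance operator $\mathcal C$ of the random element $f_3\in H$ therefore has Hilbert–Schmidt norm

$$\|\mathcal C\|_{\rm HS}=O(N^{-3/2}).\tag{10}$$

**Lemma C.3.** *Let $f,\tilde f$ be odd and tame, and let $\psi$ be even, bounded and tame. Simultaneously for all rows:*

*(a) $\mathrm E[f(h)\tilde f(h)]\approx\langle f\tilde f\rangle$.*

*(b) $\mathrm E[f(h)X]\approx\langle f'\rangle\mathrm E[hX]$.*

*(c) $\mathrm E[\psi(h)XX^T]\approx\langle\psi\rangle\mathrm E[XX^T]+\langle\psi''\rangle\mathrm E[hX]\mathrm E[hX]^T$.*

*Proof.* Each error is an $O(1)$-Lipschitz function of $w$ on the ball $|w|\le2\sigma_l$. By Gaussian concentration and a union bound, it suffices to treat one row.

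(a) The mean over $w$ is $\approx\langle f\tilde f\rangle$, because $s$ concentrates. The variance over $w$ is $O(1/N)$ by (T1).

(b) The function $(c_f(s)-\langle f'\rangle)h$ is negligible in $H$. By (10), $\mathbb E_w|\mathrm E[f_3X]|^2\le\|\mathcal C\|\,\mathrm E|X|^2=O(N^{-1/2})$. So the error, call it $\epsilon_f(w)$, has negligible mean.

(c) Put $M(w)=\mathrm E[\psi(h)XX^T]-\langle\psi''\rangle\mathrm E[hX]\mathrm E[hX]^T$. The mean over $w$ of the second term has norm $O(1/N)$, so $\mathbb E_wM\approx\langle\psi\rangle\mathrm E[XX^T]$.

Let $M_j=\partial M/\partial w_j$. Take a unit vector $v$ and a matrix $A$ with rows $A_j$ and $|A|=1$. Then

$$\sum_jA_jM_jv=\operatorname{Cov}\big(\psi'(h)\,v\cdot X,\ x^TAX\big)+\mathrm E[x^TAX]\ \mathrm E\big[(\psi'(h)-\langle\psi''\rangle h)\,v\cdot X\big]+O(|w|).$$

The covariance is $O(1)$ by (1), and $\mathrm E[x^TAX]=O(\sqrt N)$. Taking the supremum over $v$ and $A$ gives

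$$\Big\|\sum M_j^2\Big\|^{1/2}=O\big(1+|w|+\sqrt N\,\epsilon_{\psi'}(w)\big).$$

The coordinates of $w$ have variance $O(1/N)$. So the last part of (T1), followed by (T2), shows that $\mathbb E_w\|M-\mathbb E_wM\|$ is negligible. ∎

**Lemma C.4.** *(a) Let $T$ be a fixed field with $\|T\|=O(1)$ and $\|T\|_{\rm row}\le N^{1/2-\delta}$. For any set $S$ of rows, the expectation over those rows of $\sup_{|\Delta|=1}\sum_{k\in S}|\mathrm E[T\Delta\,\xi_{l,k}]|^2$ is negligible, uniformly in $T$ and $S$.*

*(b) We have $\mathrm E[\xi_lX^T]\approx0$ and $\mathrm E[\xi_l\xi_l^T]\approx\eta_lI$. Consequently $\mathrm E[x_lx_l^T]\approx A_l$, and $\mathrm E[X_lX_l^T]$ has least eigenvalue $\Omega(1)$.*

*Proof.* Take $f=\phi-\mu_lh$, so that $\langle f'\rangle=0$. The vector $c_f(s)h_l$ has a negligible second moment matrix. So we may replace each $\xi_{l,k}$ by its remainder $f_{3,k}$.

(a) The forms $Y_k[\Delta]=|\mathrm E[T\Delta\,f_{3,k}]|^2$ are independent and positive semidefinite. By (10), $\|\mathbb E_wY_k\|=O(N^{-3/2})$.

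The operator $\sum T_jT_j^*$ has norm at most $N^{1-2\delta}$ and trace $O(N^2)$. Its Hilbert–Schmidt norm is therefore $O(N^{3/2-\delta})$, and

$$\mathbb E_w\|Y_k\|\le\mathbb E_w\operatorname{Tr}Y_k=\operatorname{Tr}\Big(\mathcal C\sum T_jT_j^*\Big)=O(N^{-\delta}).$$

Since $\|Y_k\|^{1/2}$ is $O(1)$-Lipschitz in row $k$, concentration makes $\mathbb E_w\max_k\|Y_k\|$ negligible. Now apply (T3).

(b) For the first claim, apply (a) to the field $a\mapsto a\cdot X$. For the second, the diagonal is given by Lemma C.3(a). The expected sum of squares of the off-diagonal entries is $O(N^2\|\mathcal C\|_{\rm HS}^2)=O(1/N)$.

The consequences follow by induction. Indeed, $X_l$ and $(\xi_0,\dots,\xi_l)$ are related by a linear map of norm $O(1)$ whose inverse has norm $O(1)$. ∎

**Lemma C.5.** *Let $y$ be diffuse at layer $l-1$, and put $r=W_ly$. Then $\max_i\|r_i\|\approx0$. For $f,\psi$ as in Lemma C.3:*

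*(a) $\sum_i\|\psi(h_i)r_i\|^2\approx\langle\psi^2\rangle\,\sigma_l^2\frac{n_l}{n_{l-1}}\|y\|^2$.*

*(b) $\sum_i(\mathrm E[f(h_i)r_i])^2\approx0$.*

*(c) If $\mathrm E[yX^T]=0$, then $\sum_i|\mathrm E[\psi(h_i)r_iX]|^2\approx0$.*

*Proof.* By (T2), the operator norm of $r_i=\sum_j(W_l)_{ij}y_j$ has mean $O(\sqrt{\log N/N})$. It is $O(1)$-Lipschitz in the row $w_i$, so the maximum over $i$ is negligible in every moment.

Each of the three sums consists of independent positive semidefinite forms, of norm $O((1+|w_i|^2)\|r_i\|^2)$. By (T3), it suffices to compute their expectations over $W_l$.

These expectations are positive semidefinite forms in $y$, bounded by $O(\|y\|^2)$. Diffuseness gives $y\cdot\hat x\approx0$. So we may replace $y$ by its pointwise projection orthogonal to $x$. In (c), $|\mathrm E[yX^T]|$ remains negligible. For each fixed input, $h_i$ and $r_i$ are now independent. Concentration of $s$ gives (a).

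Let $H_k$ be the orthonormal Hermite polynomials. The variables $H_k(h_i/s)r_i$ are orthogonal over $w$ for different $k$, even at different inputs. For equal $k$, Wick's formula gives

$$\mathbb E_w\big[H_k(h_i/s)r_i\,H_k(h_i^\dagger/s^\dagger)r_i^\dagger\big]=\frac{\sigma_l^2}{N_{l-1}}\Big(\vartheta^k\,y\cdot y^\dagger+k\vartheta^{k-1}(y\cdot\hat x^\dagger)(y^\dagger\cdot\hat x)\Big).$$

The Hermite coefficients of a Lipschitz function of $h$ satisfy $\sum kc_k^2=O(s^2)$. Let $j\in\{1,2\}$. By (9) and $\|y\|_4=O(1)$, the degrees $k\ge j$, summed over the rows, contribute a kernel in the two inputs of $L^2$ norm $O(N^{-j/2})$.

Taking $j=1$ and integrating the kernel proves (b). For (c), take $j=2$ and integrate against $X\cdot X^\dagger$, which gives $O(N^{-1/2})$. The remaining degree zero term is $O(|\mathrm E[c_0(s)yX^T]|^2)$. It is negligible, because $\|c_0(s)-\langle\psi\rangle\|_4\approx0$ and $|\mathrm E[yX^T]|\approx0$. ∎

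**Lemma C.6.** *The field $y_l$ of Appendix B.1 is diffuse at layer $l$.*

*Proof.* Write $\dot x_l=\sum_{k\le l}J_k\Delta_kx_{k-1}$, where $J_k=\partial x_l/\partial h_k$ has operator norm $O(1)$. By Lemma C.4, $z_l=MX_l$ with $|M|=O(1)$. So (1) gives $\|y_l\|_4=O(1)$.

The matrix $J_k$ is an even function of the input. It is $O(1)$-Lipschitz in Frobenius norm, because each factor $\operatorname{diag}\phi'(h_j)$ is. So $\tilde J_k=J_k-\mathrm EJ_k$ is regular, viewed as a vector.

The projection defining $y_l$ annihilates $(\mathrm EJ_k)\Delta_kx_{k-1}$ and does not increase row norms. If $\sum_j|\Delta^{(j)}|^2\le1$, then $\sum_j(\tilde J_k\Delta_k^{(j)}x_{k-1})_j$ is an odd bilinear form in $\tilde J_k$ and $x_{k-1}$, with coefficients of norm at most one. By (1), $\|y_l\|_{\rm row}=O(1)$.

Finally, $y_l\cdot x_l$ has mean zero, and $z_l\cdot x_l$ has variance $O(1)$. It remains to bound the variance of

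$$\dot x_l\cdot x_l=\sum_kv_k^T\Delta_kx_{k-1},\qquad v_k=J_k^Tx_l .$$

We show by downward induction that the operator norm of $\nabla v_k$ is $N^{o(1)}$ in every $L^m$. This is clear for $v_l=(\phi'\phi)(h_l)$. Suppose it holds for $v_{k+1}$. Since $v_{k+1}$ is odd, (T1) shows that each coordinate of $W_{k+1}^Tv_{k+1}$ is $N^{o(1)}$ in every $L^m$. Taking $m$ large, the same holds for their maximum. Differentiating $v_k=\phi'(h_k)\odot W_{k+1}^Tv_{k+1}$ completes the induction.

The gradient of $v_k^T\Delta_kx_{k-1}$ is bounded pointwise by $\|\nabla v_k\|\,|\Delta_kx_{k-1}|+O(|\Delta_k^Tv_k|)$, which has $L^2$ norm $N^{o(1)}$. By (T1), the variance is $N^{o(1)}$. Hence $N^{-1/2}y_l\cdot x_l\approx0$. ∎
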